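# Sharp Limits for Shrinking Kernel Density Estimators in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian kernel density estimator on $\mathbb{R}^K$ is shrunk towards a fixed square integrable target, with a weight chosen from the same $n$ observations. We find the minimax excess integrated square error over the oracle weight, when the true density lies in an $L_2$ ball and the kernel estimator is inconsistent but has bounded variance. The upper and lower bounds match up to constants that depend on neither the dimension nor the target. The cross-validated weight of Sancetta (2012) attains the rate in probability.

For a Gaussian target, with $nh^K\to c\in(0,\infty)$ and $K/\ln n\to\gamma$, the rate is $n^{-\beta(\gamma)+o(1)}$ for an explicit function $\beta$. Dimension first helps and then hurts: $\beta$ rises from $1/2$ to about $0.82$, and falls to zero at $\gamma=4/\ln(4/e)\approx10.35$. Beyond this threshold no density estimator of any form matches the oracle, even if the target is known to be either correct or statistically indistinguishable from the truth.

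**Key words:** Cross-Validation, Integrated Square Error, Kolmogorov Asymptotics, Minimax Regret, Shrinkage, Young's Inequality.

**Mathematics Subject Classifications:** 62G07, 62G20, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent identically distributed (iid) with density $f$ on $\mathbb{R}^K$. Let $\hat f_n$ be a kernel estimator with bandwidth $h$, and let $g$ be a parametric density. Sancetta (2012) studies $\alpha g+(1-\alpha)\hat f_n$ when $\hat f_n$ need not be consistent, for example because $nh^K$ stays bounded. He estimates by cross-validation the weight $\alpha_n$ that minimises the integrated square error (ISE). His bound on the error of the weight, and on the excess $L_2$ distance from $f$, is of order $\sqrt{\zeta_n/n}$, where $\zeta_n\ge1$ is a variance factor. The only explicit requirement on $f$ is square integrability, and $K$ is meant to be free to grow. However, there is no lower bound, and the dependence of the constants on $K$ is not tracked.

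This paper determines how well any weight can do, for a Gaussian kernel and a fixed target. Choose units in which $\int g^2=1$, and let $B$ be a set of volume $n^{-2}$ on which $g$ is largest. If $\hat f_n$ is inconsistent with bounded variance (Conditions 1 and 2 below), the minimax excess ISE over an $L_2$ ball of densities is of exact order

$$
\frac1n\left(\frac{8}{27h^2}\right)^{K/4}+\int_Bg^2+\frac1n\left(\int_{B^c}g^4\right)^{1/2}.
$$

The first term is due to the kernel, and $8/27$ comes from the sharp form of Young's convolution inequality. For a fixed value of $nh^K$, this term decreases exponentially in $K$. The other two terms are due to the target, and for a Gaussian target they eventually dominate. Their competition gives a rate that is not monotone in the dimension, together with a sharp threshold at $n\approx(4/e)^{K/4}$.

The closest optimality results concern aggregation. Rigollet and Tsybakov (2007) and Bellec (2017) obtain optimal remainders for combining fixed functions, or estimators built from a separate sample. Their parametric-rate remainders are at least of order $\|f\|_\infty/n$, and their lower bounds choose the functions to be combined. Birgé (2014) shows that the supremum norm cannot be removed from general $L_2$ risk bounds. In our units it is unbounded over the ball, and at a Gaussian $f=g$ it equals $2^{K/2}$, so that $\|f\|_\infty/n$ stops vanishing at $K\approx2.89\ln n$. Here no bound on $f$ is used, the sample is not split, and the lower bound holds for each given target.

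Likelihood-based weights are studied by Olkin and Spiegelman (1987) and Mazo and Portier (2021), and leave one out shrinkage of kernel means by Muandet et al. (2016). Lower bounds relative to a random ISE minimiser appear in Hall and Marron (1987) for the bandwidth. We use the two point method for linear functionals, as in Donoho and Liu (1991). Biroli and Mézard (2024) describe phase transitions in the pointwise law of $\hat f_n$ when $K\asymp\ln n$, and observe that square losses are then governed by rare events. The mechanism behind our threshold is the one found for importance sampling by Chatterjee and Diaconis (2018). These works do not give the minimax regret of the weight.

The following notation is used. The norm and inner product of $L_2(\mathbb{R}^K)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_t$ is the $L_t$ norm. The empirical and true measures are $\mathbb{P}_n$ and $\mathbb{P}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the numbers $L$ and $C_0$ introduced below.

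## 2 The Regret of the Shrinkage Weight

Fix a target density $g\in L_2$. A change of scale multiplies every ISE by the same factor and leaves the weights unchanged. Hence, we take $\|g\|=1$, which amounts to measuring losses relative to $\int g^2$. Put

$$
\phi_s(x)=(2/s)^{K/2}\exp\{-2\pi|x|^2/s\},\qquad \psi=\phi_{h^2},\qquad \hat f_n(x)=\frac1n\sum_{i=1}^n\psi(x-X_i).
$$

Then $\phi_s*\phi_t=\phi_{s+t}$ and $\|\phi_s\|^2=s^{-K/2}$. The Gaussian target is $g=\phi_1$, in which case $h$ is the standard deviation of the kernel divided by that of the target. The integrated variance of $\hat f_n$ is, up to $\|f\|^2/n$,

$$
\nu:=1/(nh^K).
$$

For $L\ge1$, let $\mathcal F_L$ be the set of densities with $\|f\|\le L$. Write $d=g-\hat f_n$ and $\ell_f(\alpha)=\|\alpha g+(1-\alpha)\hat f_n-f\|^2$. The oracle weight $\alpha_n$ minimises $\ell_f$ over $[0,1]$. It is the projection on $[0,1]$ of $\langle d,f-\hat f_n\rangle/\|d\|^2$. A *weight* is any measurable function $a$ of the sample with values in $[0,1]$. Define

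$$
\mathrm{Reg}_f(a)=\ell_f(a)-\ell_f(\alpha_n),\qquad R_n=\inf_a\sup_{f\in\mathcal F_L}\mathbb{E}_f\,\mathrm{Reg}_f(a).
$$

Only $\langle d,f\rangle$ is unknown in $\alpha_n$. Given an estimate $S$ of it, let $a(S)$ be the projection on $[0,1]$ of $(S-\langle d,\hat f_n\rangle)/\|d\|^2$. If $d=0$, all weights are set to zero.

Split the sample into $V$ blocks of equal size, $2\le V\le n$. Let $U$ be the average of $\psi(X_i-X_j)$ over the pairs in different blocks. Let $B$ be a set of volume $n^{-2}$ such that, for some $\tau$, we have $g\ge\tau$ on $B$ and $g\le\tau$ off $B$. We consider

$$
\hat\alpha_n=a(\mathbb{P}_ng-U),\qquad \bar\alpha_n=a(\mathbb{P}_n(g1_{B^c})-U).
$$

The first is the weight in Sancetta (2012, eq. 4), and the second is a trimmed version of it. The rate is $\rho_n=A_n+I_n+J_n$, where

$$
A_n=\frac1n\left(\frac8{27h^2}\right)^{K/4}=\sqrt{\frac\nu n}\left(\frac8{27}\right)^{K/4},\qquad I_n=\int_Bg^2,\qquad J_n=\frac{\|g^21_{B^c}\|}n .
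$$

Fix $C_0\ge1$.

**Condition 1** *Either $\nu\ge1/C_0$, or $\|\psi*g\|\le1/(2L)$.*

**Condition 2** *$\nu\le C_0$.*

**Remark 1** *Condition 1 makes $\hat f_n$ inconsistent at $f=g$, through either its variance or its bias. Both conditions hold, for a suitable $C_0$ and large $n$, when $nh^K\to c\in(0,\infty)$. No smoothness is asked of $f$ or $g$.*

**Remark 2** *A fixed target is the case $\hat\theta=\theta_0$ in Sancetta (2012). Fitted targets are considered in Theorem 3 and Section 4.*

**Theorem 1** *There are positive constants $c,C,n_0$, depending only on $L$ and $C_0$, such that the following hold for all $n\ge n_0$ and all $K,h,g,V$ for which Condition 1 is satisfied.*

*(i) Put $\rho_n'=(\rho_n+\nu/n)/(1+\nu)$. For all $f\in\mathcal F_L$ and $t>0$,*

$$
\mathbb{E}_f\,\mathrm{Reg}_f(\bar\alpha_n)\le C\rho_n',\qquad 
\Pr_f\left(\mathrm{Reg}_f(\hat\alpha_n)+(\hat\alpha_n-\alpha_n)^2>t\rho_n'\right)\le C\left(t^{-1/2}+n^{-1/2}\right).
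$$

*(ii) If Condition 2 also holds, then for every weight $a$ there is an $f\in\mathcal F_L$ such that*

$$
\Pr_f\left(\mathrm{Reg}_f(a)\ge c\rho_n\ \text{ and }\ (a-\alpha_n)^2\ge c\rho_n\right)\ge1/4.
$$

*Under both conditions, $R_n\asymp\rho_n\asymp\rho_n'$.*

**Corollary 1** *Along any sequence with $n\to\infty$ that satisfies Conditions 1 and 2, $R_n\to0$ if and only if $I_n\to0$. Moreover, for every $\epsilon>0$,*

$$
\int_{\{g>n\}}g^2\le I_n\le\int_{\{g>\epsilon n\}}g^2+\epsilon^2. \tag{1}
$$

**Example 1** *Suppose $g(x)=\prod_kg_1(x_k)$, with $\|g_1\|=1$ and $\int g_1^2|\ln g_1|<\infty$, and let $K\to\infty$. Put $D=\int g_1^2\ln g_1$, the Kullback–Leibler divergence of the density $g_1^2$ from $g_1$. Apply the law of large numbers to $\ln g$ under the density $g^2$. By (1), $I_n\to0$ if $\liminf K^{-1}\ln n>D$, and $I_n\to1$ if $\limsup K^{-1}\ln n<D$. The threshold $n\approx e^{KD}$ is the sample size needed for importance sampling of $g^2$ from $g$ (Chatterjee and Diaconis, 2018). By Corollary 1, no choice of weight avoids it.*

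## 3 Discussion and the Gaussian Target

First suppose that $K$ is fixed, $g$ is bounded and $nh^K\to c\in(0,\infty)$. Then $\rho_n$ is of order $n^{-1/2}$. For fixed $V$, Lemma 1 below shows that $\zeta_n$ is at most of order $\sqrt n$ over $\mathcal F_L$, so Sancetta's bound gives $n^{-1/4}$ for both the weight and the excess loss. Theorem 1 shows that the first rate cannot be improved uniformly over $\mathcal F_L$, while the second improves to $n^{-1/2}$.

The constants in Theorem 1 do not depend on $V$. Hence, leave one out is as good as leaving out a fixed fraction at this level of precision. Celisse (2014) and Arlot and Lerasle (2016) reach related conclusions in model selection.

Now let the dimension grow. Define

$$
\gamma_1=\frac2{\ln(27/4)}\approx1.05,\qquad\gamma_2=\frac4{\ln(8/e)}\approx3.71,\qquad\gamma_3=\frac4{\ln(4/e)}\approx10.35,
$$

$$
\beta(\gamma)=\begin{cases}
\frac12+\frac\gamma4\ln\frac{27}8, & 0\le\gamma\le\gamma_1,\\[2pt]
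1-\frac\gamma4\ln2, & \gamma_1\le\gamma\le\gamma_2,\\[2pt]
2-\gamma\left(\ln2-2e^{-1-4/\gamma}\right), & \gamma_2\le\gamma\le\gamma_3,\\[2pt]
0, & \gamma\ge\gamma_3,
\end{cases}
\qquad z_n=\frac{\ln n-\frac K4\ln(4/e)}{\sqrt K}.
$$

**Theorem 2** *Suppose $g=\phi_1$, $L$ is fixed and $n\to\infty$.*

*(i) If $K/\ln n\to\gamma\in[0,\infty)$ and $nh^K\to c\in(0,\infty)$, then $R_n=n^{-\beta(\gamma)+o(1)}$. If $\gamma>0$, the supremum of $R_n$ over all $h>0$ is also $n^{-\beta(\gamma)+o(1)}$.*

*(ii) Under Conditions 1 and 2, for any sequence of dimensions, $R_n\to0$ if and only if $z_n\to\infty$.*

The exponent increases from $1/2$ to $\beta(\gamma_1)\approx0.82$, and then decreases through $\beta(\gamma_2)\approx0.36$ to zero. For the dimension $K=2\ln n-4$ of Sancetta's Example 1, it is about $0.65$.

Each phase has its own least favourable density. Below $\gamma_1$, it has a spike at the scale of the kernel. Between $\gamma_1$ and $\gamma_2$, it has a component proportional to $g^2$. Above $\gamma_2$, it hides a mass of order $1/n$ near the mode of $g$.

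### 3.1 Shrinking Towards a Correctly Specified Model

The failure beyond $\gamma_3$ is caused neither by irregular densities nor by the restriction to linear combinations.

**Theorem 3** *Suppose $g=\phi_1$, $n\to\infty$, $z_n\to-\infty$ and $\nu\to\nu_0\in[0,\infty)$.*

*(i) If $f=g$, then $\alpha_n=1$ almost surely, but $\hat\alpha_n\to\nu_0/(1+\nu_0)$ in probability.*

*(ii) Let $\hat g$ be $g$, or any fitted density with $\|\hat g-g\|\to0$ in probability when $f=g$. There are densities $f_1$, with $f_1\le2g$ for large $n$, such that for every estimator $\check f_n$ and every $c<1/[4(1+\nu_0)^2]$,*

$$
\liminf_n\max_{f\in\{g,f_1\}}\Pr_f\left(\|\check f_n-f\|^2\ge\min_{\alpha\in[0,1]}\|\alpha\hat g+(1-\alpha)\hat f_n-f\|^2+c\right)\ge\frac12 .
$$

**Example 2** *Return to the usual units. Let $f=g$ be standard normal, with $K=\lceil11\ln n\rceil$ and $nh^K=1$. The kernel and the target are bounded by one, so $\zeta_n\le4$. Also $nh\to\infty$, as required in Sancetta's Example 3. Nevertheless, $\hat\alpha_n-\alpha_n\to-1/2$ in probability. Hence, the bound $\hat\alpha_n-\alpha_n=O_p(\sqrt{\zeta_n/n})$ does not extend to growing $K$. Its proof divides by $\|g-\hat f_n\|^2$, which is exponentially small in these units.*

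## 4 Further Remarks

The upper bound in probability survives estimation of the target. Suppose that, with probability tending to one, $|\hat g-g|\le\delta_nH$, where $H$ is nonrandom, $\|H\|\le1$ and $\delta_n=o_p(1)$. Use $\hat g$ in both $\hat\alpha_n$ and the oracle. The error $\xi$ in Lemma 4 changes by at most $\delta_n(\mathbb{P}_nH+\mathbb{P}H)=O_p(\delta_n)$, and $\|d\|$ changes by at most $\delta_n$. Under Condition 1, the regret is therefore $O_p(\rho_n'+\delta_n^2)$.

For a Gaussian fit, work in standardised coordinates. An error $\epsilon=o(1/K)$ in the mean and covariance gives $|\ln(\hat g/g)|\lesssim\epsilon(K+|x|^2)$, and hence $\delta_n\lesssim\epsilon K$. Suppose that $f$ has the mean and covariance of $g$, and that its coordinates have bounded fourth moments. Then the sample moments give $\epsilon=O_p(K/\sqrt n)$, so $\delta_n^2=O_p(K^4/n)$. This is negligible against $n^{-\beta(\gamma)}$. The matching lower bound in Theorem 1 is proved only for a fixed target.

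Two other questions are left open. When $nh^K\to0$, Theorem 1 gives only an upper bound. We also do not identify the leading constant in $R_n$.

## 5 Proofs

Throughout, $M=nA_n$, and $n$ exceeds a number that depends only on $L$ and $C_0$. Note that $A_n\le\sqrt{\nu/n}$.

### 5.1 Proof of the Upper Bound

The first lemma accounts for the constant $8/27$.

**Lemma 1** *For $w,p\in L_2$,*

$$
\int(\psi*w)^2|p|\le M\|w\|^2\|p\|.
$$

*In particular, $\mathrm{Var}_f\,\mathbb{P}_n(\psi*w)\le A_n\|w\|^2\|f\|$. If $w=\phi_{2h^2}$, then $\|\psi*w\|_4^2=M\|w\|^2$.*

**Proof.** The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976), for the exponents $4/3$, $2$ and $4$, states that

$$
\|\psi*w\|_4\le(2\cdot3^{-3/4})^K\|\psi\|_{4/3}\|w\|.
$$

Since $\|\phi_s\|_t=(2/s)^{K/2}(s/(2t))^{K/(2t)}$, we have $\|\psi\|_{4/3}^2=(27/(32h^2))^{K/4}$. Hence $\|\psi*w\|_4^2\le M\|w\|^2$, and the Cauchy–Schwarz inequality gives the first claim. The last claim follows from $\|\phi_{3h^2}\|_4^2=(2/(27h^6))^{K/4}$ and $\|\phi_{2h^2}\|^2=(2h^2)^{-K/2}$. ■

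**Lemma 2** *We have $g\le n\sqrt{I_n}$ off $B$, $J_n\le\sqrt{I_n}$, and $I_n+J_n\ge1/(8n)$. If $J_n>I_n$, then $nJ_n\ge1/8$.*

**Proof.** The first two claims follow from $I_n\ge\tau^2n^{-2}$ and $\|g^21_{B^c}\|\le\tau$. By Hölder's inequality,

$$
1-I_n=\int_{B^c}g^{2/3}g^{4/3}\le(nJ_n)^{2/3}.
$$

Thus either $nJ_n\ge1/8$ or $I_n\ge3/4$, which gives the other two. ■

**Lemma 3** *For $f\in\mathcal F_L$ and $u=\psi*f$,*

$$
\mathbb{E}\,(U-\langle\hat f_n,f\rangle)^2+\mathrm{Var}\,\|d\|^2\lesssim A_n+\nu/n,\qquad \mathbb{E}\|d\|^2=\|g-u\|^2+\nu-\|u\|^2/n .
$$

*Under Condition 1, $\mathbb{E}\|d\|^2\gtrsim1+\nu$.*

**Proof.** Let $\chi$ be $\psi$ or $\psi*\psi$. Let $U_\chi$ be the average of $\chi(X_i-X_j)$ over the $N=n^2(1-1/V)\ge n^2/2$ ordered pairs in different blocks. Every index occurs equally often, so Hoeffding's decomposition gives

$$
U_\chi=\langle\chi*f,f\rangle+2(\mathbb{P}_n-\mathbb{P})(\chi*f)+W.
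$$

The summands of $W$ for distinct unordered pairs are centred and uncorrelated. Therefore

$$
\mathbb{E}W^2\le\frac2N\langle\chi^2*f,f\rangle\le\frac4{n^2}\|\chi\|^2L^2\le\frac{4L^2\nu}n .
$$

By Lemma 1, $\mathrm{Var}\,\mathbb{P}_n(\chi*f)\le L^3A_n$. Since $\langle\hat f_n,f\rangle=\mathbb{P}_nu$, the case $\chi=\psi$ gives $U-\langle\hat f_n,f\rangle=(\mathbb{P}_n-\mathbb{P})u+W$, which proves the first bound.

Taking $V=n$ in the definition of $U_{\psi*\psi}$, we have

$$
\|d\|^2=1-2\mathbb{P}_n(\psi*g)+\nu+(1-1/n)U_{\psi*\psi}.
$$

This gives the mean and, with Lemma 1, the variance.

If $\nu\ge1/C_0$, the final claim follows from $\|u\|\le L$. Otherwise, Condition 1 gives $\|g-u\|\ge\langle g-u,g\rangle=1-\langle f,\psi*g\rangle\ge1/2$. ■

**Lemma 4** *If $\xi=S-\langle d,f\rangle$ and $d\ne0$, then*

$$
\mathrm{Reg}_f(a(S))\le\min\{\xi^2/\|d\|^2,\ 2|\xi|\},\qquad|a(S)-\alpha_n|\le|\xi|/\|d\|^2 .
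$$

**Proof.** The weight $a=a(S)$ minimises over $[0,1]$ the quadratic $\ell_f(\alpha)-2\xi\alpha$, whose leading coefficient is $\|d\|^2$. Hence,

$$
\mathrm{Reg}_f(a)\le2\xi(a-\alpha_n)-\|d\|^2(a-\alpha_n)^2 .
$$

This gives both bounds on the regret. The last bound holds because projection on $[0,1]$ is a contraction. ■

**Proof of Theorem 1(i).** As an estimate of $\langle g,f\rangle$, the mean $\mathbb{P}_n(g1_{B^c})$ has bias at most $L\sqrt{I_n}$ and variance at most $LJ_n$, by Cauchy–Schwarz. By Lemma 3, the error $\xi$ associated with $\bar\alpha_n$ satisfies $\mathbb{E}\xi^2\lesssim\rho_n+\nu/n$.

Let $\mathcal E=\{\|d\|^2<\mathbb{E}\|d\|^2/2\}$. By Lemma 3 and Chebyshev's inequality,

$$
\Pr(\mathcal E)\lesssim(A_n+\nu/n)/(1+\nu)^2\lesssim n^{-1/2}.
$$

Use the first bound of Lemma 4 off $\mathcal E$, and the second on $\mathcal E$. Then

$$
\mathbb{E}\,\mathrm{Reg}_f(\bar\alpha_n)\lesssim\frac{\mathbb{E}\xi^2}{1+\nu}+\sqrt{\mathbb{E}\xi^2\Pr(\mathcal E)}\lesssim\rho_n'.
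$$

For $\hat\alpha_n$, the error has the additional term $\mathbb{P}_n(g1_B)\ge0$, whose mean is at most $L\sqrt{I_n}$. Thus $\mathbb{E}|\xi|\lesssim\sqrt{\rho_n+\nu/n}$. Lemma 4 off $\mathcal E$ and Markov's inequality complete the proof. ■

### 5.2 Proof of the Lower Bound

The oracle weight is random and constrained, and $\hat f_n$ reacts to any perturbation of $f$. The next lemma deals with these three difficulties. We use the convention $0/0=0$.

**Lemma 5** *Under Conditions 1 and 2, there is an $\eta\in(0,1/64]$, depending only on $L$ and $C_0$, with the following property. Suppose that*

$$
0\le q\le p,\qquad\|p\|\le\eta,\qquad\int p\le\frac18,\qquad\int\frac{q^2}p\le\frac1{4n},
$$

*and that*

$$
\delta:=\left|\langle g-\psi*(g/2+p),q\rangle\right|-4\sqrt{A_n}\,\|q\|>0.
$$

*Then the conclusion of Theorem 1(ii) holds with $\delta^2$ in place of $\rho_n$.*

**Proof.** Take $w=\phi_s$, with $s$ so large that $\epsilon=\|w\|\le\eta$. The number $\epsilon$ will be reduced further below. For $j=0,1$, define the densities

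$$
f_j=\frac g2+p+jq+\left(\frac12-\int p-j\int q\right)w .
$$

They satisfy $\|f_j-g/2\|\le3\eta$, so $\|f_j\|\le1$ and $f_j\in\mathcal F_L$.

We have $f_0\ge p+3w/8$ and $(\int q)^2\le\int p\int q^2/p$. Hence,

$$
\int\frac{(f_1-f_0)^2}{f_0}\le\int\frac{q^2}p+\frac83\left(\int q\right)^2\le\frac1{3n}.
$$

The total variation distance between the two laws of the sample is then at most $\frac12\sqrt{e^{1/3}-1}<1/3$.

Let the sample have density $f_0$. Put $u=\psi*f_0$ and $m=\langle\psi*g,g\rangle\in[0,1]$. Since $f_j-\hat f_n=d-(g-f_j)$ and $\|\psi*g\|^2\ge m^2$, Lemma 3 gives

$$
\mathbb{E}\langle d,g-f_j\rangle=\langle g-u,g-f_j\rangle\ge\frac12-\frac m4-O(\eta),
$$

$$
\mathbb{E}\langle d,f_j-\hat f_n\rangle=\langle g-u,f_j-u\rangle+\nu-\frac{\|u\|^2}n\ge\frac{(1-m)(2-m)}4+\nu-O\left(\eta+\frac1n\right),
$$

with absolute constants in the $O$ terms. By Condition 1, either $m\le1/2$ or $\nu\ge1/C_0$. For small $\eta$ and large $n$, all four means are thus bounded away from zero.

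By Lemmata 1 and 3 and Condition 2, the four variances and $\mathrm{Var}\|d\|^2$ are $\lesssim n^{-1/2}$. Also $\mathbb{E}\|d\|^2\le4+C_0$. Hence, with probability at least $15/16$, the four inner products are positive and $\|d\|^2\le C_1:=5+C_0$. On this event, the unconstrained minimisers

$$
\alpha^{(j)}=\langle d,f_j-\hat f_n\rangle/\|d\|^2
$$

both lie in $(0,1)$. Consequently, $\mathrm{Reg}_{f_j}(a)=\|d\|^2(a-\alpha^{(j)})^2$.

Next, $\langle d,q\rangle$ has mean $\langle g-u,q\rangle$ and, by Lemma 1, variance at most $A_n\|q\|^2$. With probability at least $15/16$, it is within $4\sqrt{A_n}\|q\|$ of its mean. On the intersection $G$ of the two events,

$$
\|d\|^2\,|\alpha^{(1)}-\alpha^{(0)}|=|\langle d,f_1-f_0\rangle|\ge\delta-\epsilon-\epsilon\sqrt{C_1}\ge\delta/2,
$$

once $\epsilon$ is small enough. Therefore $G\subset G_0\cup G_1$, where $G_j$ is the event that

$$
\mathrm{Reg}_{f_j}(a)\ge\delta^2/(16C_1)
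$$

and $a$ differs from the oracle weight for $f_j$ by at least $\delta/(4C_1)$. It follows that

$$
\Pr_{f_0}(G_0)+\Pr_{f_1}(G_1)\ge\frac78-\frac13>\frac12 .\qquad■
$$

**Proof of Theorem 1(ii).** Put $\Delta=I_n+J_n$. It suffices to find $p$ and $q$ for which $\delta^2\gtrsim\rho_n$.

*The target dominates: $\Delta\ge200A_n$.* If $I_n\ge J_n$, take

$$
p=q=\eta\,g1_B/\sqrt{I_n}.
$$

Then $\|p\|=\eta$ and $\langle g,q\rangle=\eta\sqrt{I_n}$. Since $B$ has volume $n^{-2}$, we also have $\int q^2/p=\int p\le\eta/n$.

If $J_n>I_n$, take

$$
p=\eta\,g^21_{B^c}/(nJ_n),\qquad q=gp/(n\sqrt{J_n}).
$$

Lemma 2 gives $q\le p$ and $\int p\le8\eta\le1/8$. Moreover, $\|p\|=\eta$ and $\int g^2p=\eta nJ_n$. Hence $\int q^2/p=\eta/n$ and $\langle g,q\rangle=\eta\sqrt{J_n}$.

In both cases $\langle g,q\rangle\ge\eta\sqrt{\Delta/2}$. By Cauchy–Schwarz and Lemma 1,

$$
\langle\psi*(g/2+p),q\rangle^2\le\int\big(\psi*(g/2+p)\big)^2p\ \int\frac{q^2}p\le\eta^2A_n .
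$$

Thus $\delta\ge\eta(\sqrt{\Delta/2}-5\sqrt{A_n})\ge(\eta/2)\sqrt{\Delta/2}$, as required.

*The kernel dominates: $\Delta<200A_n$.* By Lemma 2, $M>1/1600$. Define

$$
p_1=(2h^2)^{K/4}\phi_{2h^2},\qquad u_1=\psi*p_1,\qquad p_2=u_1^2/M .
$$

By Lemma 1, $\|p_1\|=\|p_2\|=1$ and $\int u_1^2p_2=M$. Also, $\int p_1=(16/27)^{K/4}/M\le1600$ and $\int p_2\le1/M\le1600$. With $\sigma=\min\{\eta/2,1/25600\}$, take

$$
p=\sigma(p_1+p_2),\qquad q=\sigma u_1p_2/\sqrt{nM}.
$$

Then $\|p\|\le\eta$, $\int p\le1/8$ and $\int q^2/p\le\sigma/n$.

To check that $q\le p$, use $8/3\le(27/8)^{5/6}$ and $(27/8)^{K/4}=h^{-K/2}/M$. These give

$$
\frac{\|u_1\|_\infty^2}{nM}=\frac1n\left(\frac8{3h^2}\right)^{K/4}\le\frac{(n\nu)^{11/12}}{nM^{5/6}}\lesssim n^{-1/12}.
$$

Hence $q\le p$ for large $n$, and $\|q\|\lesssim n^{-1/24}$. All the functions involved are nonnegative, so

$$
\langle\psi*(g/2+p),q\rangle\ge\sigma\langle u_1,q\rangle=\sigma^2\sqrt{A_n}.
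$$

Now translate $p$ and $q$ by the same vector. The preceding inequalities remain true, while $\langle g,q\rangle\to0$ as the vector tends to infinity. For a long enough translation and large $n$, we obtain $\delta\ge\sigma^2\sqrt{A_n}/2$.

This proves (ii). Finally, under Condition 2, Lemma 2 gives $\nu/n\lesssim\Delta$. Hence $\rho_n'\asymp\rho_n$, and so $R_n\asymp\rho_n$. ■

**Proof of Corollary 1.** The equivalence follows from Theorem 1, because $A_n\le\sqrt{C_0/n}$ and $J_n\le\sqrt{I_n}$. The set $\{g>n\}$ has volume at most $n^{-2}$, and $B$ maximises the integral of $g^2$ among such sets. This is the left inequality in (1). For the right one, split $B$ according to whether $g>\epsilon n$. ■

### 5.3 Proofs for the Gaussian Target

Let $\chi_K^2$ denote a chi-square variable with $K$ degrees of freedom. Under the density $g^2$, the variable $8\pi|X|^2$ has this law. Since $\ln g(x)=\frac K2\ln2-2\pi|x|^2$, for every $t>0$,

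$$
\int_{\{g>tn\}}g^2=\Pr\left(\chi_K^2<K-4z_n\sqrt K-4\ln t\right). \tag{2}
$$

**Proof of Theorem 2.** We start with (ii). If $z_n\to\infty$, then (1), (2) and Chebyshev's inequality give $I_n\to0$. Otherwise, $z_n$ is bounded above along a subsequence, which forces $K\to\infty$ there. The central limit theorem, (1) and (2) then keep $I_n$ away from zero on that subsequence. Corollary 1 gives (ii).

For (i), Theorem 1 gives $R_n\asymp\rho_n$, and

$$
A_n=n^{-1/2-(\gamma/4)\ln(27/8)+o(1)}.
$$

By Cauchy–Schwarz, both $I_n$ and $J_n$ are at most $\|g\|_4^2/n=2^{K/4}/n$. This settles $\gamma\le\gamma_1$, so suppose that $\gamma>\gamma_1$.

The set $B$ is a ball $\{|x|^2\le rK/(4\pi)\}$, where $(rK/4)^{K/2}/\Gamma(K/2+1)=n^{-2}$. By Stirling's formula,

$$
(re/2)^{K/2}=n^{-2}e^{o(K)},\qquad r\to2e^{-1-4/\gamma}. \tag{3}
$$

The limit equals $1/4$ at $\gamma_2$ and $1/2$ at $\gamma_3$. Moreover,

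$$
I_n=\Pr(\chi_K^2\le2rK),\qquad J_n=n^{-1}2^{K/4}\Pr(\chi_K^2>4rK)^{1/2}.
$$

Put $\Lambda(x)=x-1-\ln x$. By Cramér's theorem, up to factors $e^{o(K)}$,

$$
I_n=e^{-K\Lambda(\min\{2r,1\})/2},\qquad J_n=n^{-1}2^{K/4}e^{-K\Lambda(\max\{4r,1\})/4}.
$$

By (3), both $e^{-K\Lambda(2r)/2}$ and $n^{-1}2^{K/4}e^{-K\Lambda(4r)/4}$ equal $n^{-2}2^Ke^{-rK}e^{o(K)}$. Hence, up to a factor $n^{o(1)}$,

$$
I_n+J_n=\begin{cases}2^{K/4}/n,&\gamma\le\gamma_2,\\ n^{-2}2^Ke^{-rK},&\gamma_2\le\gamma\le\gamma_3,\\ 1,&\gamma\ge\gamma_3.\end{cases}
$$

The term $A_n$ is of smaller order. Indeed, it is $o(2^{K/4}/n)$ for $\gamma>\gamma_1$, and it is $o(1/n)$ for $\gamma\ge\gamma_2$, where Lemma 2 applies. This proves the formula for $\beta$.

It remains to consider the supremum over $h$ when $\gamma>0$. If $\nu\le1$, then $h^2\ge n^{-2/K}\to e^{-2/\gamma}$, so that $\|\psi*g\|=(1+h^2)^{-K/4}\to0$ uniformly. Thus, for large $n$, Condition 1 holds with $C_0=1$ for every $h$. Theorem 1(i) gives

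$$
R_n\lesssim n^{-1/2}(8/27)^{K/4}+I_n+J_n+1/n
$$

for every $h$, and this order is attained at $nh^K=1$. ■

**Proof of Theorem 3.** Put $t_n=\exp\{|z_n|\sqrt K/2\}$ and $B'=\{g>t_nn\}$. By (2), $\int_{B'}g^2\to1$. On the other hand,

$$
\int_{B'}g\le\frac1{t_nn}=o(1/n).
$$

Let $f_1$ be $g$ conditioned on the complement of $B'$. Then $f_1\le2g$ for large $n$, and $\|f_1\|\to0$. The total variation distance between the laws of the sample under $g$ and under $f_1$ is at most $1/t_n\to0$. Hence, a limit in probability under either law also holds under the other.

Work under $f_1$. The four variables

$$
\mathbb{P}_ng,\qquad U,\qquad\langle g,\hat f_n\rangle,\qquad\|\hat f_n\|^2-\nu
$$

are nonnegative, and each has mean at most $\|f_1\|+\|f_1\|^2$. They therefore tend to zero in probability. Substituting in the definition of $\hat\alpha_n$ gives $\hat\alpha_n\to\nu_0/(1+\nu_0)$. When $f=g$, we have $\ell_f(\alpha)=(1-\alpha)^2\|d\|^2$, so $\alpha_n=1$. This proves (i).

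For (ii), the oracle loss at $f=g$ is at most $\|\hat g-g\|^2=o_p(1)$. At $f=f_1$, the preceding limits show that it tends in probability to

$$
\min_{\alpha\in[0,1]}\{\alpha^2+(1-\alpha)^2\nu_0\}=\frac{\nu_0}{1+\nu_0}.
$$

Put $x_0=1/[2(1+\nu_0)]$. If $\|\check f_n-g\|\ge x_0$, the excess loss at $g$ is at least $x_0^2-o_p(1)$. Otherwise $\|\check f_n-f_1\|\ge1-x_0-o(1)$, and the excess loss at $f_1$ is at least

$$
(1-x_0)^2-\frac{\nu_0}{1+\nu_0}-o_p(1)=x_0^2-o_p(1).
$$

The two laws are asymptotically equal in total variation, so the two probabilities in the statement sum to at least $1-o(1)$. ■
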